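# The cost of heavy tails in precision matrix estimation: sharp dependence on the $\ell_1$-norm at every moment order

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We find the minimax spectral-norm rate for a sparse, well-conditioned precision matrix when each coordinate of the data has $2+\varepsilon$ bounded moments, for every $\varepsilon>0$. The matrix $\ell_1$-norm multiplies the noise level with exponent exactly $\min(1,2/\varepsilon)$. Up to four moments, we attain the rates of Avella-Medina, Battey, Fan and Li without their truncation and scaling hypotheses, and prove these rates optimal. Beyond four moments we obtain faster rates, which are also optimal. No fixed number of marginal moments gives the Gaussian rate. With $s$ nonzero entries per column in dimension $p\geqslant s^5$, the sample size needed under four moments is of order $s^3\log p$, against $s^2\log p$ for Gaussian data.

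*Some key words*: Constrained $\ell_1$-minimization; Heavy tail; Incidence matrix; Minimax lower bound; Pilot estimator.

## 1. INTRODUCTION

Sparse covariance and precision matrices are usually estimated by regularizing a pilot estimator of the covariance matrix. Avella-Medina et al. (2018) used robust pilots to extend this approach to data with few moments. Their rate for covariance matrices under four moments equals the Gaussian minimax rate and cannot be lowered. We improve their theorem for precision matrices, and find the best possible rate at every moment order.

Suppose that we observe $n$ independent copies of a zero-mean vector $X\in\mathbb R^p$, $p\geqslant2$, with covariance matrix $\Sigma^*$ and precision matrix $\Omega^*=(\Sigma^*)^{-1}$. Write $\eta=(\log p)/n$. For $0\leqslant q<1$ and $c,M,M_1\geqslant1$, the class of Avella-Medina et al. (2018) is
$$
\mathcal G_q(c,M)=\Big\{\Omega=\Omega^{\rm T}:\ \max_v\sum_u|\omega_{uv}|^q\leqslant c,\ \ \|\Omega\|_1\leqslant M,\ \ M_1^{-1}I\preceq\Omega\preceq M_1I\Big\}.
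$$
Let $\mathcal P_\varepsilon(q,c,M)$ consist of the distributions with $\Omega^*\in\mathcal G_q(c,M)$ and $\max_uE(|X_u|^{2+\varepsilon})\leqslant\kappa^{2+\varepsilon}$. We regard $\varepsilon$, $\kappa$ and $M_1$ as fixed, whereas $c$ and $M$ may diverge.

Theorem 2 of Avella-Medina et al. (2018) assumes a pilot $\tilde\Sigma$ for which, with probability tending to one,
$$
\|\tilde\Sigma-\Sigma^*\|_{\max}\leqslant C_0\eta^{1/2},\qquad \|\tilde\Sigma\Omega^*-I\|_{\max}\leqslant C_0\eta^{1/2}. \tag{1}
$$
Under growth conditions on $c$ and $p$, it gives the spectral-norm rate $c(M\eta^{1/2})^{1-q}$. Four moments suffice for the first inequality in (1). When $M$ diverges, their treatment of the second relies on a further hypothesis about a truncated population covariance matrix. Under a similar hypothesis, their Theorem 4 gives the rate $c\{M\eta^{\varepsilon/(2+\varepsilon)}\}^{1-q}$ for $\varepsilon<2$, and they leave its optimality open.

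The lower bound of Cai et al. (2016) does not settle the role of $M$, even for $\varepsilon=2$. It uses matrices close to $(M/2)I$, which the eigenvalue constraint in $\mathcal G_q$ excludes. Indeed, for Gaussian data and $q=0$, Sun & Zhang (2013) attain the rate $c\eta^{1/2}$, which is free of $M$.

Define
$$
m=\min\{M,c^{1/(2-q)}\},\qquad
\rho=\begin{cases}m\,\eta^{\varepsilon/(2+\varepsilon)},&0<\varepsilon\leqslant2,\\ m^{2/\varepsilon}\eta^{1/2},&\varepsilon>2,\end{cases}\qquad s=c\rho^{-q}. \tag{2}
$$
We prove that the minimax rate over $\mathcal P_\varepsilon(q,c,M)$ is $s\rho=c\rho^{1-q}$. The upper bound holds for all $n$ and $p$. The lower bound holds when $s\rho\leqslant1$, $p\geqslant s^5$ and the parameters of the class exceed a constant.

Among related papers, Zhao & Liu (2014) obtained the rate $cM\eta^{1/2}$ for elliptical distributions and $q=0$, and Ke et al. (2019) applied truncated pilots to precision matrices. Wu et al. (2021) showed that the first inequality in (1) yields $c(M^2\eta^{1/2})^{1-q}$ without eigenvalue bounds. We know of no earlier spectral-norm lower bound under marginal moment conditions that grows with $M$ while the eigenvalues stay bounded.

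One consequence of our results is that no choice of pilot allows (1) to be deduced from marginal moments alone.

PROPOSITION 1. *Fix $\varepsilon>0$ and sufficiently large $\kappa$ and $M_1$. For every $C_0$ there exists $c$ such that, if $p\geqslant c^5$ and $\eta$ is small enough, every estimator $\tilde\Sigma$ violates (1) with probability at least $1/4$ under some distribution in $\mathcal P_\varepsilon(0,c,c^{1/2})$.*

For a matrix, $\|\cdot\|_2$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the largest singular value, the largest absolute column sum and the largest absolute entry. The $L_r$-norm of a random variable is $\|\cdot\|_{L_r}$. We write $e_v$ for a coordinate vector and $1_g$ for the vector of $g$ ones, and set $0^0=0$, $r=2+\varepsilon$ and $\alpha=\varepsilon/r$. Proofs are in the Appendix.

## 2. SHARPENING THE CONSTRAINED $\ell_1$-MINIMIZATION ESTIMATOR

We replace (1) by a requirement that allows the error of the pilot in a direction to grow with the $\ell_1$-norm of that direction. Let $\phi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\phi(1)>0$.

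*Condition* 1. Every column $\omega$ of $I$ or of $\Omega^*$ satisfies $\|(\tilde\Sigma-\Sigma^*)\omega\|_\infty\leqslant\phi(\|\omega\|_1)$.

For $v=1,\ldots,p$, solve the convex problem
$$
(\check\omega_v,\check x_v)\in\arg\min_{\omega,x}\big\{x:\ \|\omega\|_1\leqslant x,\ \ \|\tilde\Sigma\omega-e_v\|_\infty\leqslant\phi(x)\big\}, \tag{3}
$$
taking $\check\omega_v=0$ if it is infeasible. With $\check\Omega=(\check\omega_1,\ldots,\check\omega_p)$, the estimator is
$$
\tilde\Omega\in\arg\min\big\{\|\Omega-\check\Omega\|_1:\ \Omega=\Omega^{\rm T},\ M_1^{-1}I\preceq\Omega\preceq M_1I\big\}. \tag{4}
$$
For constant $\phi$, (3) is the problem of Cai et al. (2011), and for linear $\phi$ it is close to that of Zhao & Liu (2014). Symmetrization in the $\ell_1$-norm is due to Yuan (2010).

THEOREM 1. *Let $\Omega^*\in\mathcal G_q(c,M)$. Whenever Condition 1 holds,*
$$
\|\tilde\Omega-\Omega^*\|_2\leqslant\min\big\{M_1,\ 72M_1^2\,c\,\phi(M_1m)^{1-q}\big\}.
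$$

*Remark* 1. With $\phi(x)=C_0\eta^{1/2}$, Condition 1 is exactly (1). Thus, under the hypotheses of Theorem 2 of Avella-Medina et al. (2018), the factor $M^{1-q}$ can be removed from the rate. With $\phi(x)=C_0\eta^{1/2}x$, Condition 1 follows from the first inequality in (1), so their rate is attainable without the second. Theorem 3 below shows that the factor and the second inequality cannot both be removed.

## 3. A TRUNCATED PILOT ESTIMATOR

We truncate each coordinate, as in Fan et al. (2021). Put $\tau=\kappa\eta^{-1/r}$ and $Y_u={\rm sgn}(X_u)\min(|X_u|,\tau)$, and let $\tilde\Sigma$ be the average of $YY^{\rm T}$ over the sample. Define
$$
\phi(x)=C_1\big\{x\eta^{\alpha}+\mathbb 1(\varepsilon>2)\,x^{2/\varepsilon}\eta^{1/2}\big\}. \tag{5}
$$

PROPOSITION 2. *For each $L>0$ there is $C_1=C_1(\varepsilon,\kappa,M_1,L)$ such that, under every distribution in $\mathcal P_\varepsilon(q,c,M)$, Condition 1 holds for this pilot and (5) with probability at least $1-4p^{-L}$.*

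THEOREM 2. *Let $\varepsilon>0$, and construct $\tilde\Omega$ from (3)–(5) and the truncated pilot. There is $C=C(\varepsilon,\kappa,M_1,L)$ such that, for all $n$ and $p$,*
$$
\inf_{\mathcal P_\varepsilon(q,c,M)}{\rm pr}\big\{\|\tilde\Omega-\Omega^*\|_2\leqslant C\min(1,c\rho^{1-q})\big\}\geqslant1-4p^{-L}.
$$

The estimator uses $\varepsilon$, $\kappa$ and $M_1$, but not $q$, $c$ or $M$. An unknown mean can be removed by taking differences of disjoint pairs of observations. For $\varepsilon>2$ the rate is smaller than $c(M\eta^{1/2})^{1-q}$ by a factor of at least $M^{(1-q)(1-2/\varepsilon)}$.

## 4. MINIMAX OPTIMALITY

### 4·1. *The lower bound*

THEOREM 3. *There are an absolute constant $a>0$ and, for each $\varepsilon>0$, a constant $K_0(\varepsilon)$ with the following property. If $\min(\kappa,M_1,M,c)\geqslant K_0(\varepsilon)$, $s\rho\leqslant1$ and $p\geqslant s^5$, then*
$$
\inf_{\hat\Omega}\ \sup_{\mathcal P_\varepsilon(q,c,M)}{\rm pr}\big(\|\hat\Omega-\Omega^*\|_2\geqslant a\,c\rho^{1-q}\big)\geqslant1/4,
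$$
*where the infimum is over all estimators.*

For $\varepsilon<2$ this answers the optimality question left open for Theorem 4 of Avella-Medina et al. (2018). Their rate is sharp once $M$ is capped at $c^{1/(2-q)}$. We have not optimized the exponent in $p\geqslant s^5$, and we do not claim optimality in smaller dimensions.

COROLLARY 1. *Let $q=0$, $M\geqslant c^{1/2}$, $p\geqslant c^5$ and $\min(\kappa,M_1,M,c)\geqslant K_0(\varepsilon)$. The smallest $n$ for which some estimator has spectral-norm error below $a/2$ with probability at least $0{\cdot}9$, uniformly over $\mathcal P_\varepsilon(0,c,M)$, is of order*
$$
c^{3/2+3/\varepsilon}\log p\quad(\varepsilon\leqslant2),\qquad\qquad c^{2+2/\varepsilon}\log p\quad(\varepsilon\geqslant2).
$$

For Gaussian data, order $c^2\log p$ suffices (Sun & Zhang, 2013). Heavy tails therefore cost a power of the sparsity at every moment order.

### 4·2. *A least favourable perturbation*

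Theorem 3 rests on the following deterministic construction.

PROPOSITION 3. *There is an absolute constant $K\geqslant1$ such that, for every $k\in\{8,8^2,\ldots\}$, there are symmetric matrices $\Omega_0$ and $D$ of order $N\leqslant Kk^4$ with the following properties.*

(i) *Both have at most $Kk$ nonzero entries per row, and $K^{-1}I\preceq\Omega_0\preceq KI$.*

(ii) *We have $\|D\|_{\max}\leqslant k^{1/2}$ and $\|D\|_2\geqslant k^{3/2}$.*

(iii) *There are $J\leqslant K$, matrices $V_0,\ldots,V_J\succeq0$, and numbers $\mu_0=0$ and $0<|\mu_j|\leqslant Kk^{3/2}$ $(1\leqslant j\leqslant J)$, such that*
$$
(I\otimes\Omega_0+G\otimes D)^{-1}=\sum_{j=0}^J(I+\mu_jG)^{-1}\otimes V_j \tag{6}
$$
*for every symmetric $G$ with $\|G\|_2\max_j|\mu_j|<1$, and*
$$
\|V_j\|_{\max}\leqslant K\nu_j,\qquad \nu_j=\min(1,|\mu_j|^{-1},k\mu_j^{-2})\qquad(1\leqslant j\leqslant J). \tag{7}
$$

Taking $G$ to be a small scalar $t$ shows that $\Omega_0$ and $\Omega_0+tD$ have inverses that agree entrywise to within $O(t)$, although their spectral distance is at least $tk^{3/2}$. The bound (7) allows this difference to be carried by rare events without inflating any marginal moment.

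The large eigenvalue of $D$ comes from an incidence matrix whose leading eigenvector is constant, and so has little effect on any one covariance. The rest of that matrix is cancelled by auxiliary variables, each replicated many times so that it too has little entrywise effect. Replication makes $D$ too dense, and a second application of the same device restores sparsity.

## APPENDIX

### A·1. *Proofs of the upper bounds*

*Proof of Theorem* 1. We use the standard cone argument for the Dantzig selector (Bickel et al., 2009). Let $\omega$ be the $v$th column of $\Omega^*$. Hölder's inequality gives $\|\omega\|_1\leqslant c^{1/(2-q)}\|\omega\|_2^{2(1-q)/(2-q)}$, so $\|\omega\|_1\leqslant M_1m$. Put $\lambda=\phi(M_1m)$, $s'=c\lambda^{-q}$ and $h=\check\omega_v-\omega$.

By Condition 1, $(\omega,\|\omega\|_1)$ is feasible in (3). Hence $\|\check\omega_v\|_1\leqslant\check x_v\leqslant\|\omega\|_1$ and $\|\tilde\Sigma h\|_\infty\leqslant2\lambda$. The set $S=\{u:|\omega_u|>\lambda\}$ has at most $s'$ elements, and $\|\omega_{S^{\rm c}}\|_1\leqslant s'\lambda$. Therefore
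$$
\|h\|_1\leqslant2\|h_S\|_1+2\|\omega_{S^{\rm c}}\|_1\leqslant2(s')^{1/2}\|h\|_2+2s'\lambda .
$$
Since $\|\tilde\Sigma-\Sigma^*\|_{\max}\leqslant\phi(1)\leqslant\lambda$, we also have
$$
\|h\|_2^2\leqslant M_1h^{\rm T}\Sigma^*h\leqslant M_1(2\lambda\|h\|_1+\lambda\|h\|_1^2).
$$
If $s'\lambda\leqslant1/(16M_1)$, these inequalities give $\|h\|_1^2\leqslant32M_1s'\lambda\|h\|_1+16(s'\lambda)^2$, so $\|h\|_1\leqslant36M_1s'\lambda$. As $\Omega^*$ is feasible in (4),
$$
\|\tilde\Omega-\Omega^*\|_2\leqslant\|\tilde\Omega-\Omega^*\|_1\leqslant2\|\check\Omega-\Omega^*\|_1\leqslant72M_1s'\lambda .
$$
The bound $\|\tilde\Omega-\Omega^*\|_2\leqslant M_1$ always holds, and covers the case $s'\lambda>1/(16M_1)$. ∎

*Proof of Proposition* 2. Fix $u$ and a column $\omega$ of $I$ or $\Omega^*$, and let $x=\|\omega\|_1$. In both cases $E\{(\omega^{\rm T}X)^2\}\leqslant M_1$. The $u$th entry of $\tilde\Sigma\omega$ is an average of independent copies of $Z=Y_u\,\omega^{\rm T}Y$, and $|Z|\leqslant x\tau^2=x\kappa^2\eta^{\alpha-1}$.

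Because $|X_uX_v-Y_uY_v|\leqslant\tau^{-\varepsilon}(|X_u|^r+|X_v|^r)$,
$$
|E(Z)-(\Sigma^*\omega)_u|\leqslant2x\kappa^2\eta^\alpha .
$$
If $\varepsilon\leqslant2$, then
$$
\|Z\|_{L_2}\leqslant x\max_v\|Y_v\|_{L_4}^2\leqslant x(\kappa^r\tau^{4-r})^{1/2}=x\kappa^2\eta^{\alpha-1/2}.
$$
If $\varepsilon>2$, put $\theta=2/\varepsilon$ and $1/r'=1/2-1/r=(1-\theta)/2+\theta/r$. Hölder's inequality and interpolation between $L_2$ and $L_r$ give
$$
\|X_u\,\omega^{\rm T}X\|_{L_2}\leqslant\kappa\|\omega^{\rm T}X\|_{L_{r'}}\leqslant\kappa M_1^{(1-\theta)/2}(\kappa x)^{\theta}.
$$
Also $\|Y_u\,\omega^{\rm T}(X-Y)\|_{L_2}\leqslant\tau x(\kappa^r\tau^{-\varepsilon})^{1/2}=x\kappa^2\eta^{\alpha-1/2}$. The sum of these two bounds dominates $\|Z\|_{L_2}$.

By Bernstein's inequality, with probability at least $1-2p^{-L-2}$ the average differs from $E(Z)$ by at most
$$
\{2(L+2)\eta\}^{1/2}\|Z\|_{L_2}+2(L+2)\eta\,x\tau^2 .
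$$
Add the bias and take a union bound over the $2p^2$ pairs $(u,\omega)$. ∎

*Proof of Theorem* 2. If $s\rho>1$, use the bound $M_1$. Otherwise $s=c\rho^{-q}\geqslant cs^q$, whence
$$
s\geqslant c^{1/(1-q)}\geqslant m^2,\qquad m\rho\leqslant1. \tag{A1}
$$
For $\varepsilon>2$ it follows that $m\eta^\alpha=\rho\,(m\rho)^{(\varepsilon-2)/(\varepsilon+2)}\leqslant\rho$. Thus $\phi(M_1m)\leqslant2C_1M_1\rho$ for every $\varepsilon$. Apply Theorem 1 and Proposition 2. ∎

### A·2. *Proof of Proposition 3*

Here $C$ denotes absolute constants. Write $k=d^3$, where $d$ is a power of two. Two ingredients are classical: the spectral gap of point–hyperplane incidence matrices (see, for example, Alon, 1986), and the representation of a matrix product through a block bidiagonal system.

Call a square matrix a *gate* if it has at most $d$ nonzero entries in each row and column. A *circuit* for $T$ is a factorization $T=A_\ell\cdots A_1$ into gates with two properties. Each gate is either orthogonal or equal to one fixed diagonal projection $Q$, and the gates between two occurrences of $Q$ commute with $Q$.

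*Step* 1: *two incidence matrices.* Let $(f,h)$ be $(k,1)$ or $(d,2)$, and let $\mathbb F$ be the field of order $f$. Define the symmetric matrix $\Gamma$, indexed by $\mathbb F^h\times\mathbb F$, by
$$
\Gamma_{(u,\beta),(u',\beta')}=f^{-h}\,\mathbb 1(\beta+\beta'=u\cdot u').
$$
It has $f^h$ nonzero entries per row, and its row sums are one. Let $\Pi$ be the orthogonal projection onto constant vectors. Put $\chi(\beta)=(-1)^{{\rm tr}\,\beta}$, with the trace taken to the field of order two. The matrix $W=\{f^{-1/2}\chi(\beta\beta')\}$ is symmetric and orthogonal.

The indicator above equals $f^{-1}\sum_{\gamma\in\mathbb F}\chi(\gamma\beta)\chi(\gamma u\cdot u')\chi(\gamma\beta')$. Separating the term $\gamma=0$ gives
$$
\Gamma=\Pi+f^{-h/2}T,\qquad T=(I\otimes W)\,Q\,S\,(W^{\otimes h}\otimes I)\,Q\,(I\otimes W).
$$
Here $Q$ sets the coordinates $(u,0)$ to zero. The permutation $S$ fixes those coordinates and satisfies $(Sz)(u,\gamma)=z(\gamma u,\gamma)$ for $\gamma\ne0$.

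If $f=d$, then $W$ is a gate. If $f=k$, dual bases for the trace form show that $W$ is, up to a row permutation, the third Kronecker power of the normalized Sylvester–Hadamard matrix of order $d$. It is then a product of three orthogonal gates. In either case we obtain a circuit for $T$ with at most 12 gates, since $S$ and all matrices acting only on the factor $\mathbb F^h$ commute with $Q$. We label the two cases
$$
\Gamma_1=\Pi_1+k^{-1/2}T_1\quad(\text{order }k^2),\qquad \Gamma_2=\Pi_2+d^{-1}T_2\quad(\text{order }k). \tag{A2}
$$

For the constant unit vector $\iota$ and every $i$,
$$
\|A_i\cdots A_1\iota\|_\infty\leqslant f^{-h/2},\qquad\|A_i^{\rm T}\cdots A_\ell^{\rm T}\iota\|_\infty\leqslant f^{-h/2}. \tag{A3}
$$
Indeed, from either end, the gates met before $Q$ have the form $I\otimes O$ with $O$ orthogonal. They keep the vector in the form $f^{-h/2}1_{f^h}\otimes z$ with $\|z\|_2=1$. Thereafter the vector is zero, because $Q(I\otimes W)\iota=0$.

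*Step* 2: *chains.* Suppose we are given vector variables $x$ and $y$, a circuit $T=A_\ell\cdots A_1$ of matching order with $\ell\leqslant12$, and an integer $g$. Let $\Phi=I\otimes g^{-1/2}1_g$, so that $\Phi^{\rm T}\Phi=I$, and write $\bar z=\Phi^{\rm T}z$.

A *chain of multiplicity $g$ attached to $(x,y)$* consists of new vector variables $z_0,\ldots,z_\ell,w_0,\ldots,w_\ell$, each $g$ times as long as $x$. Their *residuals* are
$$
\begin{aligned}
\xi_0&=z_0-\Phi x,&\xi_i&=z_i-(A_i\otimes I_g)z_{i-1},\\
\zeta_\ell&=w_\ell-\Phi y,&\zeta_{i-1}&=w_{i-1}-(A_i^{\rm T}\otimes I_g)w_i\qquad(1\leqslant i\leqslant\ell).
\end{aligned}
$$
With empty products equal to $I$, the *form* of the chain is
$$
B=\sum_{0\leqslant i\leqslant j\leqslant\ell}\bar\zeta_j^{\rm T}A_j\cdots A_{i+1}\bar\xi_i .
$$
Solving the recursions gives
$$
\bar z_\ell=Tx+\sum_iA_\ell\cdots A_{i+1}\bar\xi_i,\qquad
\bar w_i^{\rm T}=y^{\rm T}A_\ell\cdots A_{i+1}+\sum_{j\geqslant i}\bar\zeta_j^{\rm T}A_j\cdots A_{i+1}.
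$$
Hence $\sum_i\bar w_i^{\rm T}\bar\xi_i=y^{\rm T}(\bar z_\ell-Tx)+B$, that is,
$$
B=y^{\rm T}Tx-y^{\rm T}\bar z_\ell-\bar w_0^{\rm T}x+\sum_{i=0}^\ell\bar w_i^{\rm T}\bar z_i-\sum_{i=1}^\ell\bar w_i^{\rm T}A_i\bar z_{i-1}. \tag{A4}
$$

The Hessian of $B$ with respect to the residuals has norm at most $C$. For a vector in its range, every $\xi_i$ and $\zeta_i$ lies in the range of $\Phi$.

This Hessian has at most $4(\ell+1)$ distinct nonzero eigenvalues. To see this, let $O_i$ be the product $A_i\cdots A_1$ with the factors $Q$ omitted. Then $O_i^{\rm T}A_iO_{i-1}$ is either $I$ or a projection $Q'$, and the commutation property makes $Q'$ the same for every occurrence of $Q$. Express $O_i^{\rm T}\bar\xi_i$ and $O_i^{\rm T}\bar\zeta_i$ in an orthonormal eigenbasis of $Q'$. Then $B$ splits into copies of two forms, each in $2(\ell+1)$ scalar variables.

*Step* 3: *the matrices.* Start with $x,y\in\mathbb R^{k^2}$, which serve as their own residuals. Attach to them a *primary* chain of multiplicity $k$ for $T_1$, with form $B_0$. From now on $A_i$, $z_i$ and $w_i$ refer to this chain.

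For each $i$ such that $A_i$ is orthogonal, attach to $(z_{i-1},w_i)$ a *secondary* chain of multiplicity $d^2$ for $A_i\otimes T_2$, with form $B_i$. Its circuit consists of the gates of $T_2$, tensored on the left with $I_{k^2}$, followed by $A_i\otimes I_k$.

There are at most $C$ vector variables, with $N\leqslant Ck^3d^2\leqslant Ck^4$ coordinates in total. Let $R$ be the linear map from variables to residuals. Let $\Lambda$ be the Hessian, with respect to the residuals, of
$$
\mathcal F=k^{3/2}y^{\rm T}\Pi_1x+kB_0-d^2\sum_{i:\,A_i\ne Q}B_i .
$$
Define $\Omega_0=R^{\rm T}R$ and $D=R^{\rm T}\Lambda R$. Thus $D$ is the Hessian of $\mathcal F$ with respect to the variables.

In a suitable order, $R$ is block triangular with identity diagonal blocks and at most $C$ other blocks, each of norm at most one. Hence $\|R\|_2,\|R^{-1}\|_2\leqslant C$. Each block of $R^{\rm T}R$ is a signed sum of at most $C$ matrices of the forms $I$, $\Phi$, $\Phi^{\rm T}$, $A\otimes I$ and $A^{\rm T}A\otimes I$, with $A$ a gate. Each of these has at most $k$ nonzero entries per row. This proves (i) for $\Omega_0$.

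Now expand $\mathcal F$ by (A4). By (A2), the terms coupling $x$ and $y$ sum to $k^{3/2}y^{\rm T}\Gamma_1x$. This block has norm $k^{3/2}$, and each row has $k$ nonzero entries, all equal to $k^{1/2}$.

For orthogonal $A_i$, the terms coupling $z_{i-1}$ and $w_i$ sum to
$$
-k\,w_i^{\rm T}(A_i\otimes\Pi_2)z_{i-1}-d^2w_i^{\rm T}(A_i\otimes T_2)z_{i-1}=-k\,w_i^{\rm T}(A_i\otimes\Gamma_2)z_{i-1}.
$$
This block has at most $d\cdot d^2=k$ nonzero entries per row and column, each of modulus at most $d$.

The remaining primary terms involve no gate other than the diagonal matrix $Q$. They have at most $k$ nonzero entries per row and column, of modulus at most $k^{1/2}$. The remaining secondary terms have at most $d\cdot d^2=k$, of modulus at most $d$. All these blocks couple different pairs of variables. This completes (i) and (ii).

*Step* 4: *the inverse.* The matrix $\Lambda$ is block diagonal, with one block for $(x,y)$ and one for each chain. List the nonzero eigenvalues, block by block, as $\mu_1,\ldots,\mu_J$, and let $P_j$ project onto the corresponding eigenspace within its block. Let $P_0$ project onto the kernel of $\Lambda$. By Step 2, $J\leqslant C$ and $|\mu_j|\leqslant Ck^{3/2}$.

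Put $V_j=R^{-1}P_jR^{-{\rm T}}$. Then (6) follows from
$$
I\otimes\Omega_0+G\otimes D=(I\otimes R)^{\rm T}(I+G\otimes\Lambda)(I\otimes R).
$$
Moreover, $\|V_j\|_{\max}$ is the supremum of $\|R^{-1}e\|_\infty^2$ over unit vectors $e$ in the range of $P_j$. The vector $R^{-1}e$ lists the variables whose residuals are $e$, and its Euclidean norm is at most $C$. There are three cases.

(a) *A secondary block.* Here $|\mu_j|\leqslant Cd^2$. The variables outside the chain vanish. Those inside lie in the range of $\Phi$ with $g=d^2$, because $(A\otimes I_g)\Phi=\Phi A$. Hence $\|V_j\|_{\max}\leqslant Cd^{-2}$.

(b) *The primary block.* Here $|\mu_j|\leqslant Ck$ and $x=y=0$. The primary variables have the form $\bar z_i\otimes k^{-1/2}1_k$ or $\bar w_i\otimes k^{-1/2}1_k$. The secondary residuals vanish. Applying (A3) to $T_2$, every secondary variable is therefore of the form $v\otimes v'\otimes d^{-1}1_{d^2}$, where
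$$
v\in\{\bar z_{i-1},\,A_i\bar z_{i-1},\,\bar w_i,\,A_i^{\rm T}\bar w_i\},\qquad\|v'\|_\infty\leqslant d^{-1}.
$$
Since $d^{-2}\leqslant k^{-1/2}$, we obtain $\|V_j\|_{\max}\leqslant Ck^{-1}$.

(c) *The block of $(x,y)$.* Here $|\mu_j|=k^{3/2}$. The vectors $x$ and $y$ are constant, with entries of modulus at most $k^{-1}$, and all other residuals vanish. The chain variables again have the forms in (b). Now (A3) for $T_1$ bounds the entries of every $\bar z_i$, $\bar w_i$ and $v$ by $k^{-1/2}$. Hence $\|V_j\|_{\max}\leqslant k^{-2}$.

In each case $\|V_j\|_{\max}\leqslant C\nu_j$, which proves (7). ∎

### A·3. *Proof of Theorem 3*

*Step* 1: *the parameter set.* Let $a_0,a_1\in(0,1)$ be sufficiently small absolute constants, and then take $K_0$ sufficiently large. Let $k$ be the largest power of 8 not exceeding $a_0m^2$. Since $m^2\geqslant K_0$, we have $k\geqslant8$. Put
$$
b=\lfloor a_0s/k\rfloor,\qquad t=a_1\rho/m,\qquad\Delta=tbk^{3/2}.
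$$
By (A1), $\eta\leqslant1$ and $b\geqslant1$. Hence $a_0s/2\leqslant bk\leqslant a_0s$ and
$$
a_1a_0^{3/2}s\rho/6\leqslant\Delta\leqslant a_1,\qquad tb|\mu_j|\leqslant Ka_1\leqslant1/8 .
$$
It suffices to show that every estimator has error at least $\Delta/3$ with probability at least $1/4$ under some member of the class.

For a symmetric integer matrix $G$ with $\|G\|_1\leqslant b$, set
$$
\Omega_G=I\otimes\Omega_0+tG\otimes D .
$$
When its order is below $p$, we append independent standard normal coordinates.

By Proposition 3(i) and Hölder's inequality, a column of $\Omega_0$ has $\ell_1$-norm at most $K^2a_0^{1/2}M$. The sum of the $q$th powers of its absolute entries is at most $K^2k^{1-q/2}\leqslant K^2a_0^{1/2}c$. For $tG\otimes D$ the corresponding bounds are $K\Delta$ and $Kkb\rho^q\leqslant Ka_0c$, using $|G_{uv}|^q\leqslant|G_{uv}|$. For small $a_0$ and $a_1$, the eigenvalues of $\Omega_G$ therefore lie in $[1/(2K),2K]$, and $\Omega_G\in\mathcal G_q(c,M)$.

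*Step* 2: *the case $\varepsilon\leqslant2$.* We hide the perturbation in rare events, as is usual in lower bounds for heavy-tailed means (Devroye et al., 2016). Form $P=\lfloor p/(bN)\rfloor$ independent groups of $bN$ coordinates. Since $bN\leqslant Ka_0^4p^{4/5}$, we may assume $P\geqslant16p^{1/5}$.

Let $\Sigma_0=I_b\otimes\Omega_0^{-1}$. For $G=1_b1_b^{\rm T}$, (6) gives $\Omega_G^{-1}=\Sigma_0+\Sigma_+-\Sigma_-$, where
$$
\Sigma_\pm=\sum_{j:\,\mp\mu_j>0}\frac{t|\mu_j|}{1+tb\mu_j}\,1_b1_b^{\rm T}\otimes V_j\succeq0 .
$$
By (7), $\|\Sigma_\pm\|_{\max}\leqslant2K^2t$. As $\sum_jV_j=\Omega_0^{-1}$, we also have $\|\Sigma_\pm\|_2\leqslant2K^2\Delta$. Thus $\Sigma_0-\Sigma_+-2\Sigma_-\succeq0$ for small $a_1$.

Let $\delta=\eta/10$. Generate a group by drawing from $N(0,\Sigma_0-\Sigma_+-2\Sigma_-)$ and adding an independent vector. According to a random label, the added vector is $N(0,\Sigma_+/\delta)$, $N(0,\Sigma_-/\delta)$ or zero. The label probabilities are $(\delta,2\delta,1-3\delta)$ under the null and $(2\delta,\delta,1-3\delta)$ under the alternative. The covariance matrices are then $\Sigma_0$ and $\Omega_G^{-1}$, respectively.

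Under either law, the $L_r$-norm of a coordinate is at most a constant multiple of
$$
1+\delta^{1/r}(t/\delta)^{1/2}=1+(t/\delta^\alpha)^{1/2}.
$$
This is bounded because $t=a_1\eta^\alpha$, so the moment condition holds for large $K_0$. The Kullback–Leibler divergence between the two laws is at most that between their labels, which is $\delta\log2$.

Under hypothesis $i\in\{1,\ldots,P\}$, group $i$ follows the alternative and the other groups follow the null. The precision matrices are pairwise at distance at least $\Delta$. The divergence of each sample law from the one with all groups null is at most $n\delta\log2\leqslant(\log P)/2$. By Fano's inequality, every test has average error probability at least
$$
1-\{(\log P)/2+\log2\}/\log P\geqslant1/4.
$$
An estimator with error below $\Delta/2$ identifies the hypothesis, so the claim follows.

*Step* 3: *distributions for $\varepsilon>2$.* For $1\leqslant j\leqslant J$, put $\theta_j=t\mu_j$ and $\pi_j=\nu_j^{1+2/\varepsilon}\in(0,1]$. Let
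$$
X=Z_0+\sum_{j=1}^J\pi_j^{-1/2}\beta_j\,U_j\otimes Z_j .
$$
Here $Z_0\sim N(0,I\otimes V_0)$, $Z_j\sim N(0,V_j)$, $U_j\sim N\{0,(I+\theta_jG)^{-1}\}$, and $\beta_j$ is Bernoulli with mean $\pi_j$, all independent.

By (6), $X$ has precision matrix $\Omega_G$. By (7), the $L_r$-norm of a coordinate of the $j$th summand is at most a constant depending on $\varepsilon$ times $\pi_j^{1/r-1/2}\nu_j^{1/2}=1$. So the moment condition holds for large $K_0(\varepsilon)$.

The definition of $\nu_j$ gives
$$
\pi_j=\nu_j^{1-2/\varepsilon}\nu_j^{4/\varepsilon}\leqslant(k\mu_j^{-2})^{1-2/\varepsilon}|\mu_j|^{-4/\varepsilon}=k^{1-2/\varepsilon}\mu_j^{-2}.
$$
Since $k\leqslant m^2$ and $t=a_1m^{2/\varepsilon-1}\eta^{1/2}$,
$$
\mathcal I=n\sum_{j=1}^J\pi_j\theta_j^2\leqslant Ka_1^2\log p. \tag{A5}
$$
For each observation, reveal all the $\beta_j$ and those $U_j$ with $\beta_j=1$. The original sample can be simulated from these data without knowledge of $G$, so it is enough to prove the bound for the revealed data.

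*Step* 4: *a prior on $G$.* We follow the two-directional idea of Cai & Zhou (2012), but compare the mixtures one edge at a time. Let $P=\lfloor p/(3N)\rfloor$, so that
$$
b^4/P\leqslant6Ka_0^4\,p^{-1/5}. \tag{A6}
$$
Index $G$ by the union of disjoint sets $\mathcal A$ and $\mathcal B$ of sizes $P$ and $2P$. Draw independent uniform injections $\sigma_1,\ldots,\sigma_b:\mathcal A\to\mathcal B$ and independent uniform signs $\gamma_i$ $(i\in\mathcal A)$. With $F_{iu}=e_ie_u^{\rm T}+e_ue_i^{\rm T}$, set
$$
G=\sum_{i\in\mathcal A}\sum_{l=1}^b\gamma_iF_{i,\sigma_l(i)} .
$$
Then $\|G\|_1\leqslant b$, and this remains true if individual terms are deleted or have their signs changed. We claim that, for each $i$, the laws of the data given $\gamma_i=1$ and given $\gamma_i=-1$ are within $1/10$ in total variation.

Pass from one law to the other by changing the signs of the $b$ terms at $i$ in turn. At the $l$th change, condition on all the other signs and on all values of the injections except $\sigma_l(i)$. This value is then uniform on a set $\mathcal U$ of size $P+1$. Let $G_0$ be the sum of the other terms, and let $E_0$ denote expectation under $G_0$. Write $L_u^\pm$ for the likelihood ratio of $G_0\pm F_{iu}$ to $G_0$, and $\bar L^\pm$ for its average over $u\in\mathcal U$.

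Put $\Psi_j=(I+\theta_jG_0)^{-1}$, so that $\|\Psi_j\|_2\leqslant2$. Gaussian integration gives, for signs $\gamma$ and $\gamma'$,
$$
E_0(L_u^\gamma L_{u'}^{\gamma'})=\prod_{j=1}^J\big[1+\pi_j\{H(\gamma\theta_j,\gamma'\theta_j,\Psi_j)-1\}\big]^n, \tag{A7}
$$
where
$$
H(x,y,\Psi)=\left\{\frac{\det(I+x\Psi F_{iu})\det(I+y\Psi F_{iu'})}{\det(I+x\Psi F_{iu}+y\Psi F_{iu'})}\right\}^{1/2}.
$$
This function depends on $\Psi$ only through its principal submatrix on $\{i,u,u'\}$. On the convex set where $|x|,|y|\leqslant1/8$ and that submatrix has norm at most 2, the determinants are bounded away from zero. The derivatives of $H$ up to order three are therefore bounded there by an absolute constant; below, $C$ again denotes absolute constants.

Since $H=1$ when $xy=0$, we have $H-1=\int_0^x\int_0^y\partial_x\partial_yH$. It follows that $|H-1|\leqslant C|xy|$, so (A7) is at most ${\rm e}^{C\mathcal I}$. It also follows that, for $u\neq u'$, replacing $\Psi$ by its diagonal part changes $H$ by at most $C|xy|(|\Psi_{iu}|+|\Psi_{iu'}|+|\Psi_{uu'}|)$. By telescoping, making this replacement for every $j$ changes (A7) by at most
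$$
C{\rm e}^{C\mathcal I}\sum_jn\pi_j\theta_j^2\big\{|(\Psi_j)_{iu}|+|(\Psi_j)_{iu'}|+|(\Psi_j)_{uu'}|\big\}.
$$
The rows of $\Psi_j$ have Euclidean norm at most 2, so the expression in braces has average at most $6P^{-1/2}$ over $\mathcal U^2$.

For diagonal $\Psi$ and $u\neq u'$, $H$ is even in each of $x$ and $y$, as is seen by reversing the sign of coordinate $u$ or $u'$. The diagonal versions of (A7) therefore cancel when multiplied by $\gamma\gamma'$ and summed over signs. Bounding the terms with $u=u'$ separately, we obtain
$$
E_0\{(\bar L^+-\bar L^-)^2\}=\frac1{|\mathcal U|^2}\sum_{u,u'}\sum_{\gamma,\gamma'}\gamma\gamma'E_0(L_u^\gamma L_{u'}^{\gamma'})\leqslant C{\rm e}^{C\mathcal I}\big(P^{-1}+\mathcal IP^{-1/2}\big).
$$
By the Cauchy–Schwarz inequality, one sign change moves the conditional law by at most $C{\rm e}^{C\mathcal I}P^{-1/4}$ in total variation. By convexity the same holds unconditionally. By (A5) and (A6), the $b$ changes together move the law by at most $Ca_0\,p^{CKa_1^2-1/20}$. This is at most $1/10$ for small $a_0$ and $a_1$, which proves the claim.

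*Step* 5: *from signs to spectral loss.* By the claim, any estimator of the signs makes at least $9P/20$ errors in expectation under the prior. It therefore makes at least $P/4$ errors with probability at least $(9/20-1/4)/(3/4)>1/4$.

Let $w$ be a unit vector with $|w^{\rm T}Dw|=\|D\|_2$. Given $\hat\Omega$, discard any appended coordinates and put
$$
\hat G=\frac{(I\otimes w)^{\rm T}(\hat\Omega-I\otimes\Omega_0)(I\otimes w)}{t\,w^{\rm T}Dw}.
$$
Then $\|\hat G-G\|_2\leqslant\|\hat\Omega-\Omega_G\|_2/(tk^{3/2})$. With $1_{\mathcal B}$ the indicator vector of $\mathcal B$, we have $(G1_{\mathcal B})_i=b\gamma_i$. Estimate $\gamma_i$ by the sign of $(\hat G1_{\mathcal B})_i$. If there are at least $P/4$ errors, then
$$
b^2P/4\leqslant\|(\hat G-G)1_{\mathcal B}\|_2^2\leqslant2P\|\hat G-G\|_2^2 ,
$$
so $\|\hat\Omega-\Omega_G\|_2\geqslant\Delta/3$. This event has probability at least $1/4$ under the prior, and hence for some $G$. ∎

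### A·4. *Proofs of Proposition 1 and Corollary 1*

*Proof of Proposition* 1. Suppose that (1) holds with probability exceeding $3/4$ under each distribution in the class. On that event, Theorem 1 with constant $\phi$ gives error at most $72M_1^2C_0c\eta^{1/2}$. For small $\eta$, Theorem 3 gives a distribution under which the error is at least $ac\rho\geqslant a\,c^{1+\min(1/2,1/\varepsilon)}\eta^{1/2}$ with probability at least $1/4$. These statements are incompatible for large $c$. ∎

*Proof of Corollary* 1. Here $s=c$ and $m=c^{1/2}$, and the displayed sample size is the value of $n$ at which $c\rho=1$. Theorem 2 shows that a constant multiple of it suffices. At its integer ceiling, $1/2\leqslant c\rho\leqslant1$, so Theorem 3 shows that this many observations do not suffice. Fewer observations cannot do better. ∎

## REFERENCES

ALON, N. (1986). Eigenvalues, geometric expanders, sorting in rounds, and Ramsey theory. *Combinatorica* **6**, 207–19.

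AVELLA-MEDINA, M., BATTEY, H. S., FAN, J. & LI, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* **105**, 271–84.

BICKEL, P. J., RITOV, Y. & TSYBAKOV, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705–32.

CAI, T. T., LIU, W. & LUO, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Am. Statist. Assoc.* **106**, 594–607.

CAI, T. T., LIU, W. & ZHOU, H. H. (2016). Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Ann. Statist.* **44**, 455–88.

CAI, T. T. & ZHOU, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**, 2389–420.

DEVROYE, L., LERASLE, M., LUGOSI, G. & OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695–725.

FAN, J., WANG, W. & ZHU, Z. (2021). A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. *Ann. Statist.* **49**, 1239–66.

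KE, Y., MINSKER, S., REN, Z., SUN, Q. & ZHOU, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.* **34**, 454–71.

SUN, T. & ZHANG, C.-H. (2013). Sparse matrix inversion with scaled Lasso. *J. Mach. Learn. Res.* **14**, 3385–418.

WU, Z., WANG, C. & LIU, W. (2021). A unified precision matrix estimation framework via sparse column-wise inverse operator under weak sparsity. *arXiv:* 2107.02999.

YUAN, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *J. Mach. Learn. Res.* **11**, 2261–86.

ZHAO, T. & LIU, H. (2014). Calibrated precision matrix estimation for high-dimensional elliptical distributions. *IEEE Trans. Info. Theory* **60**, 7874–87.
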